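\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks
\begin{document}

\title{Exact Distributed Leader Estimation on Undirected Robot Networks with Size-Independent Disagreement between Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies distributed estimation of the posture and velocities of a moving leader over a fixed connected undirected network. Every link carries an arbitrary error bounded by an unknown constant $\delta$. We propose a relay estimator that compares two interlaced logarithmic quantizers. Its gains need only exceed the rates of change of the leader's coordinates, and it uses no derivatives, extra messages or knowledge of the network. It is exact after a finite time when $\delta=0$. For every $\delta$, the estimates of any two neighbors differ by at most $9\delta$ after a finite time, whatever the number of robots. We prove that $9$ is the best constant for coordinatewise memoryless anonymous rules that act on measured differences and know neither $\delta$ nor the network size. In contrast, estimators driven by the summed disagreement can leave a difference of order $n^2\delta$ between neighbors in a team of $n$ robots. Bounded delays and asynchronous sampling are also covered. When the robots have unequal bounded drifts, a variant tuned to the network depth, but not to $\delta$, has disagreement logarithmic in that depth.
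\end{abstract}

\begin{IEEEkeywords}
Distributed estimation, Formation control, Mobile robot, Variable structure systems, Bounded measurement error.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{eams} of mobile robots often keep a formation around a leader that only a few of them can hear. Each robot then estimates the leader's state from the estimates of its neighbors and steers toward a fixed offset from its own estimate. Two errors matter in this arrangement. The error with respect to the leader displaces the robot. The disagreement between neighboring estimates distorts the spacing of the formation, so it should not grow when robots are added.

Many distributed estimators are available for ideal links. Those in \cite{Miao,Moorthy} use derivative information from the neighbors. Xu, Yan, Yang, Gadsden and Biglarbegian \cite{Xu} avoided it by feeding a variable structure velocity estimator into a posture estimator. Their Theorem~1, which is our starting point, gives asymptotic convergence on a fixed connected undirected graph. Cao, Ren and Meng \cite{Cao} obtained finite-time sliding mode estimators on directed graphs. Aldana-L\'opez et al.\ \cite{Aldana} recovered derivatives of any order from one exchanged scalar and bounded the effects of noise and sampling, and \cite{Chains} supplies Lyapunov functions and gain rules for that design. However, the estimators in \cite{Xu,Cao,Aldana} act on the sum of the differences with the neighbors, which lets link errors accumulate. Section~IV shows that, with $n$ followers and unit link weights, errors of size $\delta$ can sustain a disagreement of order $n^2\delta$ on one link and an estimation error of order $n^3\delta$.

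Link errors have also been studied in consensus problems. For linear protocols, bounds that depend on the network are given in \cite{Garulli} for bounded errors and in \cite{Jadbabaie} for random noise. The rule in \cite{Bauso} uses a known error bound. The work closest to ours in method is gradient clock synchronization \cite{LLW,KO,Lenzen}. There, a node runs fast or slow according to how its leading and trailing neighbors compare with two interlaced sequences of thresholds. This keeps the skew between neighbors logarithmic in the diameter. However, the thresholds are equally spaced, and their spacing is chosen from a bound on the error or on its variation. The guarantee is then proportional to that spacing, even if the links turn out to be perfect.

This paper seeks a single estimator that is exact on perfect links and whose disagreement is a fixed multiple of the actual link error. We take interlaced thresholds and distance-weighted potentials from \cite{LLW,KO}, but space the thresholds geometrically, as in logarithmic quantization \cite{Elia}. The choice of spacing then leads to the linear search problem of Beck and Newman \cite{Beck}, whose optimal ratio is $9$. The contributions are as follows.

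1. We strengthen Theorem~1 of \cite{Xu} with an estimator that has the same states and messages. On every fixed connected undirected network it is exact in finite time when $\delta=0$. If its gains exceed the rates of the leader's coordinates, robots that are $d$ links apart disagree by at most $9d\delta$ after an explicit time. A cascade version needs no speed bound for exactness and, for small $\delta$, satisfies the same estimate up to a term of order $\delta^2$.

2. We prove that no coordinatewise memoryless anonymous rule on the measured differences, chosen independently of $\delta$ and $n$, achieves a constant below $9$. No continuity, monotonicity or homogeneity is assumed. For odd rules no finite constant is possible.

3. Under unequal bounded drifts, we obtain a disagreement of order $\delta\log D$, where $D$ is the largest distance to the leader. This is the order known from clock synchronization. Here it requires bounds on $D$ and on the drifts, but none on $\delta$.

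Section~II gives the preliminaries and states the problem. Section~III presents the estimator and proves the three results. Section~IV compares worst-case errors, and Section~V concludes.

\section{Preliminaries and Problem Statement}
\subsection{Graph Notation and Two Lemmas}
The leader is node $0$ and the followers are nodes $1,\dots,n$. Links between followers are bidirectional. Let $\mathcal G$ be the undirected graph formed by these links and by an edge $\{0,i\}$ for each follower $i$ that hears the leader. The leader does not react to the followers. We write $\mathcal N_i$ for the neighbors of $i$, $d(i,j)$ for the distance in $\mathcal G$, $d_i=d(i,0)$, $D=\max_i d_i$, and $(s)_+=\max\{s,0\}$.

\begin{assumption}\label{as:graph}
The graph $\mathcal G$ is fixed and connected.
\end{assumption}

Assumption~1 of \cite{Xu} implies this condition. The following standard fact is used for the upper bounds.

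\begin{lemma}\label{lem:max}
Let $f$ be the maximum, or the minimum, of finitely many locally absolutely continuous functions $f_l$. Then $f$ is locally absolutely continuous. For almost every $t$, $\dot f(t)=\dot f_l(t)$ for every $l$ with $f_l(t)=f(t)$.
\end{lemma}
\begin{IEEEproof}
Maximum and minimum are Lipschitz maps, so $f$ is locally absolutely continuous. At almost every $t$ all the functions are differentiable. If $f_l(t)=f(t)$, then $f-f_l$ has an extremum at $t$.
\end{IEEEproof}

The lower bound uses a form of the linear search inequality. Its final recurrence is classical; see \cite{Beck,BCR}.

\begin{lemma}\label{lem:search}
Let $Z_+$ and $Z_-$ be disjoint open subsets of $(0,\infty)$. Suppose that, for every $s>0$, each of them contains an open interval of length $s$ with left endpoint at most $\kappa s$. Then $\kappa\ge4$.
\end{lemma}
\begin{IEEEproof}
Call a component of $Z_+$ or $Z_-$ a record if it is longer than each component of the same set to its left. For each $s>0$, each set has a leftmost component of length at least $s$. This component is a record, and its left endpoint is at most $\kappa s$.

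Suppose $\kappa<4$, and fix $\alpha>1$ with $\alpha\kappa<4$. Choose one record from each set, and name them $I_0,I_1$ from left to right. Assume that $I_{m-1},I_m$ are records of different sets, with left endpoints $l_{m-1}<l_m$. In the set containing $I_{m-1}$, a component to the left of $I_m$ either lies in $(l_{m-1},l_m)$ or is shorter than $I_{m-1}$. In both cases its length is at most $l_m-l_{m-1}$. Let $I_{m+1}$ be the leftmost component of this set with length at least $\alpha(l_m-l_{m-1})$. It is a record to the right of $I_m$, and
\begin{equation}
l_m<l_{m+1}\le\alpha\kappa(l_m-l_{m-1}).
\end{equation}
For $m\ge2$, the ratios $r_m=l_m/l_{m-1}$ therefore satisfy
\[
1<r_{m+1}\le\alpha\kappa(1-1/r_m)\le(\alpha\kappa/4)\,r_m .
\]
This cannot hold for all $m$.
\end{IEEEproof}

\subsection{Problem Formulation}
The leader moves according to
\begin{equation}
\dot x_r=\upsilon_r\cos\theta_r,\quad
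\dot y_r=\upsilon_r\sin\theta_r,\quad
\dot\theta_r=\omega_r .
\end{equation}
As in \cite{Xu}, headings are real numbers and the leader has bounded velocities and accelerations.

\begin{assumption}\label{as:leader}
The velocities are Lipschitz, with $|\upsilon_r|\le V$, $|\omega_r|\le\Omega$, $|\dot\upsilon_r|\le\gamma_\upsilon$ and $|\dot\omega_r|\le\gamma_\omega$ almost everywhere.
\end{assumption}

Let $z$ stand for any of the coordinates $x,y,\theta,\upsilon,\omega$. With $\gamma_x=\gamma_y=V$ and $\gamma_\theta=\Omega$, we have $|\dot z_r|\le\gamma_z$. Follower $i$ keeps an estimate $\hat z_i$. Set $\hat z_0=z_r$ and $e_i=\hat z_i-z_r$. The follower receives the vector $\zeta_i^z$ with entries
\begin{equation}\label{eq:meas}
\zeta^z_{ij}=\hat z_j-\hat z_i+\eta^z_{ij}(t),\qquad j\in\mathcal N_i .
\end{equation}
We omit the superscript when the coordinate is fixed.

\begin{assumption}\label{as:noise}
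The link errors are measurable and satisfy $|\eta^z_{ij}(t)|\le\delta$. The constant $\delta\ge0$ is unknown to the robots.
\end{assumption}

No relation between $\eta_{ij}$ and $\eta_{ji}$ is imposed. To define solutions, each locally bounded function $F(\zeta_i)$ in an estimator is replaced by its Krasovskii regularization
\begin{equation}\label{eq:kras}
\mathcal K[F](\zeta)=\bigcap_{r>0}\overline{\operatorname{co}}\,
\{F(\zeta'):\|\zeta'-\zeta\|<r\}.
\end{equation}
This map is upper semicontinuous and has nonempty compact intervals as values. A solution is a locally absolutely continuous function that satisfies the resulting inclusions almost everywhere. All Carath\'eodory and Filippov solutions are included, and the notion is the usual one when $F$ is continuous. Solutions exist locally, and they extend to all $t\ge0$ under linear growth \cite{Filippov}, which holds for the estimator below.

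The objective is an estimator, independent of $\delta$ and $\mathcal G$, for which
\begin{equation}\label{eq:goal}
\limsup_{t\to\infty}|\hat z_i(t)-\hat z_j(t)|\le c\,\delta
\quad\text{on every edge }\{i,j\},
\end{equation}
with the smallest possible absolute constant $c$. Edges to the leader are included, so the case $\delta=0$ is the convergence asserted in \cite[Theorem~1]{Xu}.

\section{Estimation Protocol Design}
This section first constructs an estimator that achieves \eqref{eq:goal} with $c=9$. It then shows that the constant is optimal among memoryless anonymous rules, and finally treats unequal drifts.

\subsection{Distributed Estimator Design}
For a vector $\zeta$ of measured differences, define the largest gaps above and below the robot's own estimate by
\begin{equation}
p(\zeta)=\big(\max_j\zeta_j\big)_+,\qquad
q(\zeta)=\big(-\min_j\zeta_j\big)_+ .
\end{equation}
Fix a base $\Lambda>1$. For $s>0$, let $Q_{\rm e}(s)$ be the largest power $\Lambda^m\le s$ with $m\in\mathbb Z$ even, and let $Q_{\rm o}(s)$ be the largest with $m$ odd. Set $Q_{\rm e}(0)=Q_{\rm o}(0)=0$. The switching function is
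\begin{equation}\label{eq:S}
S(\zeta)=\sgn\big(Q_{\rm o}(p(\zeta))-Q_{\rm e}(q(\zeta))\big),
\end{equation}
and follower $i$ runs
\begin{equation}\label{eq:est}
\begin{aligned}
\dot{\hat\upsilon}_i&=k_\upsilon S(\zeta_i^\upsilon),\qquad
\dot{\hat\omega}_i=k_\omega S(\zeta_i^\omega),\\
\dot{\hat\theta}_i&=\chi\,\hat\omega_i+k_\theta S(\zeta_i^\theta),\\
\dot{\hat x}_i&=\chi\,\hat\upsilon_i\cos\hat\theta_i+k_xS(\zeta_i^x),\\
\dot{\hat y}_i&=\chi\,\hat\upsilon_i\sin\hat\theta_i+k_yS(\zeta_i^y).
\end{aligned}
\end{equation}
The choice $\chi=0$ treats the five coordinates independently. The choice $\chi=1$ keeps the cascade structure of \cite{Xu}.

\begin{remark}
The estimator stores and transmits five numbers per robot, as in \cite{Xu}. A robot needs no identifiers or hop counts, and it need not know whether a neighbor is the leader. The function $S$ is not odd. Section~IV shows that this is necessary for \eqref{eq:goal}.
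\end{remark}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:graph}--\ref{as:noise} hold and let $\Lambda=2$. Every solution of \eqref{eq:est} has the following properties.

(a) Let $\chi=0$ and $k_z>\gamma_z$. For the coordinate $z$, put $\mu=k_z-\gamma_z$ and $E=\max_i|e_i(0)|$. Then
\begin{equation}\label{eq:global}
|\hat z_i(t)-z_r(t)|\le9\delta d_i+(E-\mu t)_+,\qquad t\ge0 .
\end{equation}
For all nodes $i,j$ and all $t\ge(E+18D\delta)/\mu$,
\begin{equation}\label{eq:local}
|\hat z_i(t)-\hat z_j(t)|\le9\delta\,d(i,j).
\end{equation}

(b) Let $\chi=1$, $k_\upsilon>\gamma_\upsilon$, $k_\omega>\gamma_\omega$, and $k_x,k_y,k_\theta>W:=9(1+V)D\delta$. Then \eqref{eq:global} and \eqref{eq:local} hold for $\upsilon$ and $\omega$. After a finite time, each $z\in\{x,y,\theta\}$ satisfies $|\hat z_i-z_r|\le9\delta d_i$ and
\begin{equation}\label{eq:cascade}
|\hat z_i-\hat z_j|\le9\delta\,d(i,j)+\frac{36DW\delta}{k_z-W}.
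\end{equation}

In particular, if $\delta=0$, all estimates are exact after a finite time. In case (b) this holds for arbitrary positive posture gains.
\end{theorem}

To prove the theorem, we study the scalar error system
\begin{equation}\label{eq:err}
\begin{gathered}
\dot e_i\in k\,\mathcal K[S](\zeta_i)+w_i(t),\qquad e_0\equiv0,\\
\zeta_{ij}=e_j-e_i+\eta_{ij}(t),
\end{gathered}
\end{equation}
for a general base $\Lambda>1$, under Assumptions \ref{as:graph} and \ref{as:noise}. The drifts $w_1,\dots,w_n$ are measurable and satisfy
\begin{equation}\label{eq:drift}
|w_i|\le W<k,\qquad |w_i-w_j|\le\rho\le2W .
\end{equation}
Put $\mu=k-W$, $E=\max_i|e_i(0)|$ and
\begin{equation}
C_\Lambda=1+\frac{2\Lambda^2}{\Lambda-1},\qquad\text{so that }C_2=9 .
\end{equation}

Let $\delta>0$. Define $m_0$ as the least integer with $(\Lambda-1)\Lambda^{m_0}>2\delta$, and set $m_1=m_0+1$ and $a_m=\Lambda^m+\delta$. These quantities appear only in the analysis. Minimality gives $\Lambda^{m_0-1}\le2\delta/(\Lambda-1)$, and hence
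\begin{equation}\label{eq:a}
a:=a_{m_1}\le C_\Lambda\delta .
\end{equation}
For each node $j$, define the envelopes
\begin{equation}
\begin{aligned}
U_j^m&=\max_{0\le l\le n}\{e_l-a_md(l,j)\}\ge e_j,\\
L_j^m&=\min_{0\le l\le n}\{e_l+a_md(l,j)\}\le e_j .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:trigger}
Let $\delta>0$ and $m\ge m_0$.

(i) Suppose that $m$ is even, $U_j^m>e_j$, and the leader does not attain $U_j^m$. Then some follower $i$ attains it and has $\mathcal K[S](\zeta_i)=\{-1\}$.

(ii) Suppose that $m$ is odd, $L_j^m<e_j$, and the leader does not attain $L_j^m$. Then some follower $i$ attains it and has $\mathcal K[S](\zeta_i)=\{1\}$.
\end{lemma}
\begin{IEEEproof}
For (i), choose a maximizer $i$ nearest to $j$. Then $i\notin\{0,j\}$. The next node $l$ on a shortest path from $i$ to $j$ is not a maximizer. Thus $e_l-e_i<-a_m$, and so $\zeta_{il}<-\Lambda^m$. For every $l'\in\mathcal N_i$, maximality gives
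\[
e_{l'}-e_i\le a_m\big(d(l',j)-d(i,j)\big)\le a_m ,
\]
so $\zeta_{il'}\le\Lambda^m+2\delta<\Lambda^{m+1}$. Therefore $q>\Lambda^m$ and $p<\Lambda^{m+1}$ at $\zeta_i$, and also in a neighborhood of $\zeta_i$. In that neighborhood,
\[
Q_{\rm e}(q)\ge\Lambda^m>\Lambda^{m-1}\ge Q_{\rm o}(p),
\]
and $S=-1$. For (ii), a minimizer nearest to $j$ has $p>\Lambda^m$ and $q<\Lambda^{m+1}$ by the same argument. Since $m$ is now odd, $S=1$ near $\zeta_i$.
\end{IEEEproof}

\begin{lemma}\label{lem:scalar}
For every $\delta\ge0$, each solution of \eqref{eq:err}, \eqref{eq:drift} satisfies
\begin{equation}\label{eq:s1}
|e_i(t)|\le C_\Lambda\delta d_i+(E-\mu t)_+,\qquad t\ge0 .
\end{equation}
For all nodes $i,j$ and all $t\ge(E+2C_\Lambda D\delta)/\mu$,
\begin{equation}\label{eq:s2}
|e_i(t)-e_j(t)|\le C_\Lambda\delta\Big(d(i,j)+\frac{2D\rho}{\mu}\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
It suffices to treat $\delta>0$. Indeed, a solution without link errors satisfies \eqref{eq:s1} for every positive $\delta$, and letting $\delta\downarrow0$ gives both claims.

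\emph{Step 1: Error with respect to the leader.}
Let $m$ be the even member of $\{m_0,m_1\}$. The leader's term in $U_0^m$ is zero. Lemmas \ref{lem:max} and \ref{lem:trigger} give $\dot U_0^m\le-k+W=-\mu$ almost everywhere on $\{U_0^m>0\}$. Since $U_0^m(0)\le E$, we get $U_0^m(t)\le(E-\mu t)_+$. For the odd member, we get $L_0^m(t)\ge-(E-\mu t)_+$ in the same way. Both slopes are at most $a$, which proves \eqref{eq:s1}. It also gives
\begin{equation}\label{eq:cone}
|e_i(t)|\le a\,d_i\qquad\text{for }t\ge T_1:=E/\mu .
\end{equation}
For $t\ge T_1$ and $m\ge m_1$, the leader's terms in $U_j^m$ and $L_j^m$ satisfy $-a_md_j\le e_j\le a_md_j$. Hence, at these times and levels, the hypothesis about the leader in Lemma~\ref{lem:trigger} holds whenever $U_j^m>e_j$ or $L_j^m<e_j$, respectively.

\emph{Step 2: Disagreement.}
Suppose that $m_1$ is even. Fix a follower $j$, and write $U=U_j^{m_1}$ and $\phi=U-e_j\ge0$. At almost every $t\ge T_1$ with $\phi(t)>0$, Lemmas \ref{lem:max} and \ref{lem:trigger} give $\dot U=-k+w_i$ for some follower $i$. We always have $\dot e_j\ge-k+w_j$. At these times, therefore,
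\begin{equation}\label{eq:two}
\dot U\le-\mu,\qquad\dot\phi\le\rho .
\end{equation}
By \eqref{eq:cone} and the triangle inequality, $U\le ad_j$ and $e_j\ge-ad_j$ after $T_1$. Put $\tau=2aD/\mu$ and take $t\ge T_1+\tau$. If $\phi$ were positive throughout $[t-\tau,t]$, then
\[
U(t)\le ad_j-\mu\tau\le-ad_j\le e_j(t),
\]
a contradiction. So $\phi$ vanishes somewhere in $[t-\tau,t]$. Integrating \eqref{eq:two} from its last zero gives $\phi(t)\le\rho\tau$, that is,
\[
e_i(t)-e_j(t)\le a\,d(i,j)+\rho\tau\quad\text{for all }i .
\]
For $j=0$ the same inequality follows from \eqref{eq:cone}. All ordered pairs are covered, and \eqref{eq:a} yields \eqref{eq:s2}.

If $m_1$ is odd, take $\phi=e_j-L_j^{m_1}$. Where $\phi>0$, we have $\dot L_j^{m_1}\ge\mu$ and $\dot\phi\le\rho$ almost everywhere, and the argument is the same.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
In case (a), each coordinate obeys \eqref{eq:err} with $w_i=-\dot z_r$ for all $i$. Lemma~\ref{lem:scalar} with $W=\gamma_z$ and $\rho=0$ gives \eqref{eq:global} and \eqref{eq:local}. This also covers the velocities in case (b), whose errors are thus at most $9D\delta$ after a finite time.

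In case (b), the heading error obeys \eqref{eq:err} with $w_i=\hat\omega_i-\omega_r$, which is bounded by $W$ from that time on. Restart Lemma~\ref{lem:scalar} there with $\rho=2W$. This proves the claims for $\theta$. After a further finite time, the drift of the $x$ error satisfies
\[
|\hat\upsilon_i\cos\hat\theta_i-\upsilon_r\cos\theta_r|
\le|\hat\upsilon_i-\upsilon_r|+V|\hat\theta_i-\theta_r|\le W,
\]
and the same bound holds for $y$. Another application of Lemma~\ref{lem:scalar} with $\rho=2W$ completes the proof.
\end{IEEEproof}

Because the estimates have bounded rates, outdated information is a special case of link error.

\begin{corollary}\label{cor:delay}
In Theorem~\ref{thm:main}(a), replace \eqref{eq:meas} by
\[
\zeta_{ij}(t)=\hat z_j(t-h_{ij}(t))-\hat z_i(t-h_i(t))+\eta_{ij}(t),
\]
where the ages $h_{ij}$ and $h_i$ are measurable with values in $[0,h]$. After a finite time, every solution satisfies
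\[
|\hat z_i-\hat z_j|\le9(\delta+2k_zh)\,d(i,j)\quad\text{for all nodes }i,j .
\]
\end{corollary}
\begin{IEEEproof}
The functions $\hat z_0,\dots,\hat z_n$ are $k_z$-Lipschitz on $[0,\infty)$. For $t\ge h$, the new measurement therefore differs from $\hat z_j(t)-\hat z_i(t)$ by at most $\delta+2k_zh$. Apply the theorem from time $h$.
\end{IEEEproof}

This covers asynchronous sample-and-hold implementations, and $h$ need not be known.

\begin{remark}
Suppose that a local controller keeps each robot within $\varepsilon$, in each position coordinate, of its prescribed offset from its own estimate. By \eqref{eq:local}, the spacing error between neighbors is then eventually at most $9\delta+2\varepsilon$ in each coordinate, for a team of any size.
\end{remark}

\subsection{Optimality of the Constant}
A \emph{memoryless anonymous rule} is a family of locally bounded functions $F_\nu:\mathbb R^\nu\to\mathbb R$, $\nu\ge1$, each invariant under permutations of its arguments. It defines the scalar estimator
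\begin{equation}\label{eq:rule}
\dot{\hat z}_i\in\mathcal K[F_{|\mathcal N_i|}](\zeta_i),\qquad i=1,\dots,n .
\end{equation}
The same family is used for every network and every $\delta$, and the leader counts as an ordinary neighbor. Both $kS$ and the velocity estimator of \cite{Xu} with common gains are such rules.

\begin{theorem}\label{thm:lower}
Fix a memoryless anonymous rule and a constant $c$. Consider all paths with nodes $0,1,\dots,n$ in this order, all $\delta\ge0$, and all constant link errors bounded by $\delta$, with $z_r\equiv0$. If every maximal solution of \eqref{eq:rule} exists for all time and satisfies \eqref{eq:goal}, then $c\ge9$.
\end{theorem}
\begin{IEEEproof}
Call a vector $\zeta\in\mathbb R^\nu$ \emph{rising} if $\mathcal K[F_\nu](\zeta)\subset(0,\infty)$, \emph{falling} if $\mathcal K[F_\nu](\zeta)\subset(-\infty,0)$, and \emph{balanced} if $0\in\mathcal K[F_\nu](\zeta)$. Exactly one of these holds. The rising set and the falling set are open, so a connected set without balanced points lies in one of them. A configuration in which every $\zeta_i$ is balanced is a constant solution.

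\emph{Step 1: Signs forced by exactness.}
Take $\delta=0$ and $n=1$. Every solution converges to zero, so no scalar $s\ne0$ is balanced. If the numbers $s>0$ were falling, a solution starting at $\hat z_1=-1$ would decrease forever. Hence they are rising. Likewise, the numbers $s<0$ are falling, and so $0$ is balanced.

Now take $n=2$. For $s\ne0$, the vector $(-s,0)$ is not balanced, since otherwise $\hat z_1=\hat z_2=s$ would be a constant solution. Suppose that $(-s,0)$ is rising for all $s>0$. Start at $\hat z_1=\hat z_2=1$, put $u=\hat z_2-\hat z_1$, and let $t^*$ be the first time at which $\hat z_1=1/2$. By compactness, there is $r>0$ such that $(-\hat z_1(t),u')$ is rising for all $t\le t^*$ and $|u'|<r$. Where $0<u<r$, we have $\dot{\hat z}_1>0>\dot{\hat z}_2$ almost everywhere. Thus $u\le0$ on $[0,t^*]$. Almost everywhere on $\{u<0\}$ we have $\dot{\hat z}_2>0$, and almost everywhere on $\{u=0\}$ we have $\dot{\hat z}_2=\dot{\hat z}_1>0$. It follows that $\hat z_1\ge\hat z_2\ge1$ on $[0,t^*]$, a contradiction. This argument and its mirror image show that
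\begin{equation}\label{eq:axes}
(-s,0)\text{ is falling and }(s,0)\text{ is rising for }s>0 .
\end{equation}
In particular, $(0,0)$ is balanced.

\emph{Step 2: A dichotomy.}
For $\sigma\in\{+,-\}$ and $b>0$, let $R_\sigma(b)$ be the following statement: for every $q\in[0,b]$ there is $p\in[0,b]$ such that $(-\sigma q,\sigma p)$ is balanced. We claim that $R_+(b)$ or $R_-(b)$ holds.

If $R_+(b)$ fails, there is $q^*\in(0,b]$ such that $\{-q^*\}\times[0,b]$ has no balanced point. By \eqref{eq:axes}, this whole segment is falling. If $R_-(b)$ also fails, there is $p^*\in(0,b]$ such that $\{p^*\}\times[-b,0]$ is rising. Then $(-q^*,p^*)$ is falling and $(p^*,-q^*)$ is rising, which contradicts the symmetry of $F_2$.

Let $Z_\sigma$ be the interior of $\{b>0:R_\sigma(b)\text{ fails}\}$. We have shown that $Z_+$ and $Z_-$ are disjoint.

\emph{Step 3: Gaps sustained by link errors.}
Fix $\delta>0$ and $\sigma$. Call $g\ge0$ \emph{attainable} if some path, with constant errors bounded by $\delta$, has a constant solution with $\hat z_1-\hat z_0=\sigma g$. By hypothesis, every attainable $g$ is at most $c\delta$. Every $g\in[0,\delta]$ is attainable with $n=1$ and $\eta_{10}=\sigma g$.

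Suppose that $g$ is attainable, $(-\sigma q,\sigma p)$ is balanced, and $|p-g|\le\delta$. Then every $g'\ge0$ with $|g'-q|\le\delta$ is attainable. To see this, shift the configuration for $g$ by $\sigma g'$, turn its leader into a follower, and attach a new leader of value zero to that node. The true differences at the converted node are $(-\sigma g',\sigma g)$, and admissible errors turn them into $(-\sigma q,\sigma p)$. The measurements of the other followers do not change.

Let $A$ be the supremum of the numbers $s$ for which all of $[0,s]$ is attainable. Then $\delta\le A\le c\delta$. Take $b\in(A-\delta,A+\delta)$ and suppose that $R_\sigma(b)$ holds. Each $p\in[0,b]$ is within $\delta$ of $(p-\delta)_+$, which is less than $A$ and hence attainable. By the preceding paragraph, all of $[0,b+\delta]$ is attainable. Since $b+\delta>A$, this is impossible. Therefore
\begin{equation}
(A-\delta,A+\delta)\subset Z_\sigma .
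\end{equation}

For every $\delta>0$, each of $Z_+$ and $Z_-$ thus contains an interval of length $2\delta$ with left endpoint at most $(c-1)\delta$. Lemma~\ref{lem:search} gives $(c-1)/2\ge4$.
\end{IEEEproof}

\subsection{Stability Analysis under Unequal Drifts}
Unequal drifts arise in the cascade form. They also arise when $kS$ is used directly as the velocity command of disturbed single-integrator robots that measure relative positions. The term containing $\rho$ in \eqref{eq:s2} grows linearly with $D$. The next result reduces this growth by using the higher quantizer levels. Its proof adapts the level-by-level argument of \cite{LLW,KO} to geometric thresholds and to a leader that ignores its neighbors.

\begin{theorem}\label{thm:drift}
Consider \eqref{eq:err}, \eqref{eq:drift} under Assumptions \ref{as:graph} and \ref{as:noise}. For every integer $J\ge1$, every edge $\{i,j\}$ and every $t\ge(E+C_\Lambda D\delta)/\mu$,
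\begin{equation}\label{eq:levels}
|e_i(t)-e_j(t)|\le C_\Lambda\delta\Big[\Lambda^J+2D\Big(\frac{\rho}{2k}\Big)^J\Big].
\end{equation}
In particular, choose $J$ with $D(\rho/2k)^J\le1$ and set $\Lambda=1+1/J$. After the same time,
\begin{equation}\label{eq:log}
|e_i-e_j|\le(10J+35)\delta,\qquad|e_i|\le(2J+7)\delta d_i .
\end{equation}
If $k\ge2W$, one may take $J=\max\{1,\lceil\log_2D\rceil\}$.
\end{theorem}
\begin{IEEEproof}
The case $\delta=0$ follows from \eqref{eq:s1}, so let $\delta>0$. Define
\[
\Psi_m=\max_{i,j}\{e_i-e_j-a_md(i,j)\},
\]
so that $\Psi_m=\max_j(U_j^m-e_j)=\max_i(e_i-L_i^m)$. By \eqref{eq:cone}, $\Psi_{m_1}\le2aD$ for $t\ge T_1$.

\emph{Step 1: Passing to the next level.}
Let $m\ge m_1$ and $t_*\ge T_1$, and suppose that $\Psi_m\le B$ on $[t_*,\infty)$. Put $\tau=B/(2k)$. We claim that
\begin{equation}\label{eq:claim}
\Psi_{m+1}\le\rho\tau\quad\text{on }[t_*+\tau,\infty).
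\end{equation}
We treat odd $m$. The even case follows by reversing all signs, which exchanges the two parts of Lemma~\ref{lem:trigger}.

Fix $t_1\ge t_*+\tau$ and put $t_0=t_1-\tau$. Let a tilde denote addition of $\int_{t_0}^t(k-\min_lw_l(s))\,ds$. Then $\tilde e_l$ is nondecreasing for every follower $l$. Lemmas \ref{lem:max} and \ref{lem:trigger}, together with the observation after \eqref{eq:cone}, give almost everywhere
\begin{align}
\tfrac{d}{dt}\tilde L_i^m&\ge2k&&\text{where }\tilde L_i^m<\tilde e_i,\label{eq:fast}\\
\tfrac{d}{dt}\tilde U_j^{m+1}&\le\rho&&\text{where }\tilde U_j^{m+1}>\tilde e_j.\label{eq:slow}
\end{align}

For each follower $i$, there is $t\in[t_0,t_1]$ with $\tilde L_i^m(t)\ge\tilde e_i(t_0)$. If $\tilde L_i^m=\tilde e_i$ at some time in the interval, that time has this property. Otherwise $t=t_1$ has it, by \eqref{eq:fast} and $\tilde L_i^m(t_0)\ge\tilde e_i(t_0)-B$. Hence, for every follower $j$,
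\[
\tilde e_j(t_1)\ge\tilde e_j(t)\ge\tilde e_i(t_0)-a_md(i,j).
\]
The leader's term in $\tilde U_j^{m+1}(t_0)$ is at most $\tilde e_j(t_0)$. Since $a_{m+1}\ge a_m$, we conclude that $\tilde U_j^{m+1}(t_0)\le\tilde e_j(t_1)$.

Let $t'$ be the last time in $[t_0,t_1]$ at which $\tilde U_j^{m+1}=\tilde e_j$, or $t'=t_0$ if there is none. In both cases $\tilde U_j^{m+1}(t')\le\tilde e_j(t_1)$. Integrating \eqref{eq:slow} over $[t',t_1]$ gives $U_j^{m+1}(t_1)-e_j(t_1)\le\rho\tau$. For $j=0$ this difference is zero by \eqref{eq:cone}. This proves \eqref{eq:claim}.

\emph{Step 2: Iteration.}
Applying \eqref{eq:claim} $J$ times gives $\Psi_{m_1+J}\le2aD(\rho/2k)^J$. The waiting times sum to at most $2aD/(2k-\rho)\le aD/\mu$. On an edge, $|e_i-e_j|\le a_{m_1+J}+\Psi_{m_1+J}$, and $a_{m_1+J}\le\Lambda^Ja$. With \eqref{eq:a}, this proves \eqref{eq:levels}.

For $\Lambda=1+1/J$, we have $\Lambda^J<3$ and $C_\Lambda=2J+5+2/J\le2J+7$. Now \eqref{eq:log} follows from \eqref{eq:levels} and \eqref{eq:s1}. Finally, $k\ge2W$ implies $\rho/(2k)\le1/2$.
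\end{IEEEproof}

\section{Worst-Case Comparisons}
The comparisons in this section are exact calculations rather than simulations. The leader's coordinate is $z_r\equiv0$. The first two examples use $\eta_{ij}=\delta$ on every link. Errors of equal sign in both directions are natural, since a common delay $h$ on signals of slope $s$ gives $\eta_{ij}=-sh$ on every link.

\emph{Odd rules.}
Suppose that a memoryless anonymous rule satisfies $F_\nu(-\zeta)=-F_\nu(\zeta)$. This includes linear coupling, the sign of a sum, a sum of signs, and the velocity estimator of \cite{Xu}. Then $F_1(0)=0$ and $F_2(-s,s)=0$ for all $s$. On a path, set
\[
\hat z_i-\hat z_{i-1}=\big(2(n-i)+1\big)\delta .
\]
Follower $i<n$ measures $(-2(n-i)\delta,\,2(n-i)\delta)$, and follower $n$ measures zero. This is a constant solution whose first gap is $(2n-1)\delta$ and for which $e_n=n^2\delta$. Thus no odd rule satisfies \eqref{eq:goal} with a constant independent of $n$.

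\emph{Summed disagreement.}
The estimators in \cite{Xu,Cao,Aldana}, with unit weights and with derivative estimates equal to zero, are at rest whenever $\sum_j\zeta_{ij}=0$ for all $i$. These equations have a unique solution because the grounded Laplacian is positive definite. Sum them over the followers beyond a bridge of $\mathcal G$. The internal differences cancel, so the gap across the bridge equals $\delta$ times the sum of the degrees of those followers.

Take $n=2m$, with a path of $m$ followers joining the leader to one vertex of a clique of $m$ followers. The $m+1$ edges between the leader and the clique have gaps $(m^2-m+1+2l)\delta$, $l=0,\dots,m$. The largest is $(m^2+m+1)\delta$, and the error at the entrance to the clique is $(m+1)(m^2+1)\delta$. These values do not depend on the gains. Table~\ref{tab} compares them with Theorem~\ref{thm:main}(a).

\begin{table}[t]
\caption{Errors for 100 followers, in units of $\delta$}
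\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|}
\hline
Network & Largest error & Summed & Proposed\\
\hline
Path & between neighbors & $199$ & $\le9$\\
 & to the leader & $10{,}000$ & $\le900$\\
\hline
Path and clique & between neighbors & $\ge2{,}551$ & $\le9$\\
 & to the leader & $\ge127{,}551$ & $\le468$\\
\hline
\end{tabular}
\end{table}

\emph{Estimators with memory.}
Consider any deterministic estimator whose rates $\dot{\hat z}_i$ are determined by the history of the measured differences. It may be centralized and may know the graph. Take a run without link errors. For either sign, the estimates $\hat z_i\pm\delta d_i$ with errors $\eta_{ij}=\mp\delta(d_j-d_i)$ produce the same measurements, so they are also runs. For each $i$, one of these two runs has $\limsup_{t\to\infty}|e_i(t)|\ge\delta d_i$. The ultimate bound in \eqref{eq:global} is therefore within a factor $9$ of the best possible for this larger class, at every robot of every network.

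\section{Conclusion}
Replacing the summed disagreement by a comparison of two interlaced logarithmic quantizers makes distributed leader estimation exact in finite time on perfect links and prevents link errors from accumulating between neighbors. On fixed connected undirected networks, with gains above the leader's rates, neighbors eventually disagree by at most nine times the unknown link error. No coordinatewise memoryless anonymous rule chosen independently of that error and of the network does better. The design also tolerates bounded delays and sampling, and a depth-tuned base gives a logarithmic bound under unequal drifts.

The results concern the estimation layer, and we have not analyzed a torque-level tracking controller driven by noisy estimates. It also remains to determine how far internal memory or coupling between coordinates can lower the constant without additional messages.

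\end{document}
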